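# SMALL SYMMETRIC EXCHANGES THAT TRANSFER WEIGHT BETWEEN TWO BASES OF A MATROID

Claude

*Autonomous unpublished manuscript*

**Abstract** Two bases of a matroid are joined by exchange bijections in both directions, which in general cannot be chosen inverse to each other. We ask how long the cycles of their composition must be and, dually, how many elements two bases of unequal weight must exchange to make the lighter one heavier. Suppose that the bases differ in $t$ elements each. For integer weights of absolute value at most $C$, a scaling argument shows that $O(t^{4/5}\log^{9/5}(2tC))$ elements suffice in every matroid. Two spanning trees of a planar graph, with $C=O(\sqrt t)$, may need $\Omega(\sqrt t)$ elements, and every composition then has a cycle of that length. In the fractional relaxation, the share of elements on cycles longer than $\ell$ can always be made $O(\log t\log\log t/\ell)$. Apart from the logarithmic factors, this last bound is best possible for $\ell$ up to order $\sqrt t$.

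## 1. Introduction

R. A. Brualdi [4] showed that for any two bases $A$ and $B$ of a matroid there is a bijection $\varphi:A-B\to B-A$ such that each $a$ can be replaced by $\varphi(a)$ in $A$. Let $\psi$ be such a bijection in the opposite direction. The permutation $f=\psi\circ\varphi$ appears in the analysis of the cost scaling algorithm of S. Fujishige and X. Zhang [7, Section 8]. Because of it, the alternating paths between two independent assignments cannot be reversed one at a time, as they can for ordinary assignments [13]. The matroids in which $f$ can always be made the identity are called base orderable, and the graphic matroid of $K_4$ is not among them.

We ask how short the cycles of $f$ can be made. Linear programming duality leads from this question to another. Given weights with $w(A)<w(B)$, how many elements must $A$ and $B$ exchange so that both remain bases and $A$ becomes heavier? If some $f$ has no cycle longer than $k$, then $k$ elements from each base are enough.

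Put $t=|A-B|$. The multiple exchange theorem of T. H. Brylawski [5], C. Greene [9] and D. R. Woodall [16] gives the bound $\lceil t/2\rceil$ for both questions, and we know of no better bound in the literature. T. Oki and T. Schwarcz [12] generalized that theorem, and derived a relaxed form of base orderability from a second theorem of Greene [10]. H. Akrami, S. Liu, R. Raj and L. A. Végh [1] and K. Bérczi, S. Liu, V. Reis and J. Tarnawski [2] proved that disjoint bases can be rearranged into bases of nearly equal weight. These equitability theorems control weights, whereas we are concerned with the number of elements moved.

We show that for polynomially bounded integer weights this number is, in the worst case, polynomial in $t$ but sublinear. It can be $\Omega(\sqrt t)$ in a planar graph (Theorem 6.1), and it is $O(t^{4/5}\log^{9/5}(2tC))$ for integer weights bounded by $C$ (Theorem 8.1). We do not determine the exact exponent. For the fractional relaxation of the first question we determine, up to logarithmic factors, the worst-case share of elements on cycles longer than $\ell$, for $\ell$ up to order $\sqrt t$ (Theorems 5.3 and 6.1). For the permutation $f$ itself we obtain lower bounds only.

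Sections 2–4 contain the tools and the formulation of the problem. Section 5 treats its approximate and fractional versions, and Section 6 gives the lower bounds. One scaling phase is constructed in Section 7, and the sublinear bound is derived in Section 8.

## 2. Preliminaries from Matroid Theory and Graph Theory

For a matroid $\mathcal M$ we denote the closure function by $\mathrm{cl}$, the fundamental circuit of $v$ with respect to a base $I$ by $C(I|v)$, and the contraction and deletion of $X$ by $\mathcal M/X$ and $\mathcal M\setminus X$. The symmetric difference is denoted by $\triangle$. For a function $h$ we put $h(X)=\sum_{v\in X}h(v)$. The three lemmas of this section are known.

**Lemma 2.1** ([4], [11]; see [14, Corollary 39.12a and Theorem 39.13]): *Let $I$ be a base and $|J|=|I|$. If $J$ is a base, then there is a bijection $\varphi:I-J\to J-I$ with $u\in C(I|\varphi(u))$ for all $u$. If there is exactly one such bijection, then $J$ is a base.* □

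**Lemma 2.2** ([5], [9], [16]): *For any bases $A,B$ and any $X\subseteq A-B$, there is $Y\subseteq B-A$ such that $(A-X)\cup Y$ and $(B-Y)\cup X$ are bases.* □

Paths and cycles are directed and simple, and a cycle is also regarded as the set of its vertices. The visits of a closed walk to its vertices can be partitioned into cycles. We call this *splitting* the walk.

**Lemma 2.3** (Seymour [15]): *There is a nondecreasing function $\rho(n)=O(\log n\log\log n)$ with the following property. If a directed graph has a vertex set $V$ with $|V|\le n$, and $y:V\to\mathbf R_{\ge0}$ satisfies $y(Q)\ge1$ for every cycle $Q$, then some set of at most $\rho(n)y(V)$ vertices meets every cycle.* □

## 3. The Weight Transfer Problem

Contracting $A\cap B$ and deleting the elements outside $A\cup B$ does not affect our questions. We therefore consider a *base pair* $(\mathcal M,A,B)$, in which the ground set $E$ is the disjoint union of the bases $A$ and $B$. Put $n=|E|=2t$ and $\rho=\rho(n)$. The *auxiliary graph* $G$ has vertex set $E$ and arc set

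$$(3.1)\quad \{(u,v)\mid v\in B,\ u\in C(A|v)-v\}\ \cup\ \{(u,v)\mid v\in A,\ u\in C(B|v)-v\}.$$

Replacing $\mathcal M$ by its dual gives a base pair in which all arcs are reversed.

A set $W\subseteq E$ is *balanced* if $|A\cap W|=|B\cap W|$. It is an *exchange* if $A\triangle W$ and $B\triangle W$ are bases. The complement of an exchange is an exchange. By Lemma 2.1, every exchange can be partitioned into cycles of $G$.

The partitions of $E$ into cycles correspond to the pairs $(\varphi,\psi)$ of Section 1. A cycle of $f$ with $k$ elements corresponds to a cycle of $G$ with $2k$ vertices. A *fractional cycle partition* assigns a number $x_Q\ge0$ to each cycle $Q$ so that $\sum_{Q\ni v}x_Q=1$ for all $v\in E$. We measure its long cycles by

$$(3.2)\quad \lambda_\ell(x)=\sum_{|Q|>\ell}|Q|\,x_Q .$$

Given weights $w:E\to\mathbf R$, define the *gain* by $g(v)=w(v)$ for $v\in B$ and $g(v)=-w(v)$ for $v\in A$. Then $g(W)=w(A\triangle W)-w(A)$ and $g(E)=w(B)-w(A)$. Every function on $E$ is the gain of some weights. Adding a constant to $w$ does not change the gain of a balanced set. A set is *positive* if its gain is positive. The *weight transfer problem* is to bound the size of a smallest positive exchange when $g(E)>0$.

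**Definition 3.1:** *A base pair with gain $g$ is $\ell$-stable if $g(Q)\le0$ for every cycle $Q$ with $|Q|\le\ell$. It is $\varepsilon$-optimal if $g(Q)\le\varepsilon|Q|$ for every cycle $Q$.* □

Here $\ell$ and $\varepsilon$ are positive reals. The second notion is the analogue of [7, Definition 5.3], expressed by cycles instead of potentials.

## 4. Further Properties of Exchanges

The first lemma is a standard tool of primal algorithms (see [6] and [14, Chapter 41]). We include its short proof.

**Lemma 4.1:** *A positive cycle with the fewest vertices is an exchange. Hence a base pair is $\ell$-stable if and only if it has no positive exchange $W$ with $|W|\le\ell$.*

Proof: Let $Q$ be such a cycle. Its arcs form a matching $\mu$ from $A\cap Q$ onto $B\cap Q$ and a matching $\nu$ in the opposite direction. If $Q$ is not an exchange, then by Lemma 2.1 one of them, say $\mu$, has an alternative $\mu'$ on the same vertices.

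In the multigraph $\mu+\mu'+\nu+\nu$ all in-degrees and out-degrees are two. An arc of $\mu'-\mu$ forms a shorter cycle with a part of $Q$. Extend this cycle to a decomposition of the multigraph into cycles. Every vertex lies on two of them, so their gains sum to $2g(Q)$ and at most one of them has $|Q|$ vertices. One of the shorter cycles is therefore positive, a contradiction.

The second assertion follows since a positive exchange contains a positive cycle. □

**Lemma 4.2:** *Suppose that $P\subseteq E$ contains no cycle. For $v\in P$ let $X_v$ be the set of those $u\in E-P$ from which there is a path to $v$ with all its inner vertices in $P$. Then $v\in\mathrm{cl}(X_v)$. In particular, $E-P$ is spanning and $|P|\le t$.*

Proof: Each vertex lies in the closure of its in-neighbors. An in-neighbor $u$ of $v$ either belongs to $X_v$, or belongs to $P$ and satisfies $X_u\subseteq X_v$. Use induction along a topological order of $P$. □

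The inequality $|P|\le t$ is a form of Greene's theorem [10].

**Lemma 4.3:** *If $W$ and $W'$ are disjoint exchanges and no arc goes from $W$ to $W'$, then $W\cup W'$ is an exchange.*

Proof: The set $J=(A\triangle W')-W$ is independent and has $|A-W|$ elements. It lies in $\mathrm{cl}(A-W)$, since $C(A|v)$ avoids $W$ for $v\in B\cap W'$. Hence $\mathrm{cl}(J)=\mathrm{cl}(A-W)$. The $t$-element set $A\triangle(W\cup W')=J\cup(B\cap W)$ thus has the same closure as $A\triangle W$, and is a base. The same argument applies to $B$. □

**Lemma 4.4:** *Let $W$ be an exchange that contains no positive cycle, and let $E-W$ be partitioned into $S$ and $U$ with no arc from $S$ to $U$. Then each $T\in\{S,U\}$ carries a base pair, with bases $A\cap T$ and $B\cap T$, in which every arc $(u,v)$ is of one of the following kinds:*

*(i) it is an arc of $G$;*

*(ii) $u\in A$, $v\in B$, and $G$ has a path from $u$ to $v$ whose inner vertices form a nonempty subset of $W$ of gain at least $g(W)$.*

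Proof: The matroid $\mathcal M'=\mathcal M/(B\cap W)\setminus(A\cap W)$ has the bases $A-W$ and $B-W$. Let $(u,v)$ be an arc of this base pair. If $u\in B$, then $B-u+v$ is a base of $\mathcal M$, and (i) holds.

If $u\in A$, then $A\triangle(W+u+v)$ is a base of $\mathcal M$. By Lemma 2.1, $G$ has a matching from $(A\cap W)+u$ onto $(B\cap W)+v$ and a matching from $B\cap W$ onto $A\cap W$. Their union consists of a path from $u$ to $v$ and cycles covering the rest of $W$. These cycles are not positive, so (i) or (ii) holds.

The exchange $E-W$ can be partitioned into cycles of $G$, each lying in $S$ or in $U$. Hence $U$ is balanced. The arcs of $\mathcal M'$ entering $A\cap U$ are of kind (i), so they start in $B\cap U$. Thus $B\cap U$ spans $A\cap U$ in $\mathcal M'$, and both sets are bases of $U$. Consequently $\mathcal M'\setminus S$ and $\mathcal M'/U$ give base pairs on $U$ and on $S$, and their arcs are arcs of $\mathcal M'$. □

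## 5. The Approximate Balance of Stable Pairs

For a real $\theta$ that is not a value of $w$, define

$$(5.1)\quad P_\theta=\{a\in A\mid w(a)<\theta\}\cup\{b\in B\mid w(b)>\theta\},\qquad \sigma(\theta)=|P_\theta|-t,$$

and put $N(\theta,s)=\{v\in E\mid |w(v)-\theta|\le s\}$. The integer $\sigma(\theta)$ is the number of elements of $B$ heavier than $\theta$ minus the number of such elements of $A$. Hence

$$(5.2)\quad \int\sigma(\theta)\,d\theta=g(E),\qquad \int|N(\theta,s)|\,d\theta=2sn .$$

Every cycle $Q\subseteq P_\theta$ satisfies

$$(5.3)\quad g(Q)=\sum_{v\in Q}|w(v)-\theta|>0 .$$

By Lemma 4.2, a set meeting all these cycles has at least $\sigma(\theta)$ elements. Lemma 2.3 therefore gives

$$(5.4)\quad \sigma(\theta)\le\rho\,y(P_\theta)\quad\text{whenever } y\ge0 \text{ and } y(Q)\ge1\text{ for all cycles }Q\subseteq P_\theta .$$

**Lemma 5.1:** *Suppose that the base pair is $\ell$-stable and $\varepsilon$-optimal. Then every cycle in $P_\theta$ has more than $\ell/2$ vertices in $N(\theta,2\varepsilon)$, and*

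$$(5.5)\quad g(E)\le\int\max\{\sigma(\theta),0\}\,d\theta\le 8\rho\varepsilon n/\ell .$$

Proof: By (5.3), such a cycle has more than $\ell$ vertices, and at least half of them lie in $N(\theta,2\varepsilon)$. Apply (5.4) with $y=2/\ell$ on $N(\theta,2\varepsilon)$ and $y=0$ elsewhere, and integrate by (5.2). □

**Theorem 5.2:** *If $w\ge0$ and there is no positive exchange $W$ with $|W|\le\ell$, then $w(A)\ge(1-2\rho/\ell)\,w(B)$.*

Proof: By Lemma 4.1 and (5.3), every cycle in $P_\theta$ has more than $\ell/2$ vertices in $B$. Hence $\sigma(\theta)\le(2\rho/\ell)|B\cap P_\theta|$ by (5.4). Integrate over $\theta>0$. □

**Theorem 5.3:** *For every base pair and every $\ell>0$ there is a fractional cycle partition $x$ with $\lambda_\ell(x)\le8\rho n/\ell$.*

Proof: Minimizing $\lambda_\ell(x)$ is a feasible and bounded linear program. Its dual maximizes $g(E)$ subject to $g(Q)\le0$ for $|Q|\le\ell$ and $g(Q)\le|Q|$ for $|Q|>\ell$. Any such $g$ makes the pair $\ell$-stable and $1$-optimal, so (5.5) applies. □

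## 6. Base Pairs That Need Long Cycles

**Theorem 6.1:** *Let $k\ge1$ and $L>2k$ be integers. There is a planar graph consisting of two disjoint spanning trees $A$ and $B$, with $t=(k+1)(L+1)+1$ edges each and integer weights in $[0,L]$, such that*

*(i) $w(B)-w(A)=L-2k>0$;*

*(ii) every positive exchange takes more than $k$ edges from each tree;*

*(iii) every fractional cycle partition $x$ has $\lambda_{2k}(x)\ge2(L-2k)$.*

Proof: Put $m=k+1$. The vertices of the graph are $o$, $z_0$ and $v_{i,j}$ for $1\le i\le m$ and $0\le j\le L$. Write $v_{i,-1}=o$ and $z_i=v_{i,L}$. The edges are

$$(6.1)\quad b_{i,j}=v_{i,j-1}v_{i,j},\quad b^*=z_mz_0\ \ \text{in }B;\qquad a_{i,j}=z_{i-1}v_{i,j},\quad a^*=z_0o\ \ \text{in }A .$$

The tree $B$ consists of $m$ legs issuing from $o$, the last one prolonged to $z_0$. The tree $A$ is the path $z_0z_1\cdots z_m$ with all other vertices attached as leaves. Its edges form a fan in each of the $m$ sectors between cyclically consecutive legs, so the graph is planar. Define

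$$(6.2)\quad w(a_{i,j})=w(b_{i,j})=j,\qquad w(a^*)=k,\qquad w(b^*)=L-k .$$

This gives (i).

The gain of a cycle of $G$ is the sum of the values $w(b)-w(a)$ over its arcs $(a,b)$ leaving $A$. The paths in the tree $A$ show that these arcs are as follows.

| Arc | Value |
|---|---|
| $(a_{i,j},b_{i,j})$ | $0$ |
| $(a_{i,j-1},b_{i,j})$ for $j\ge1$ | $1$ |
| $(a^*,b_{i,0})$ and $(a_{i,L},b^*)$ | $-k$ |
| $(a_{i',L},b_{i,0})$ for $i'<i$ | $-L$ |

Suppose that $Q$ is a positive cycle with $|Q|\le2k$. It uses only arcs from the first two rows, and so avoids $a^*$ and $b^*$. Apart from $b^*$, the in-neighbors of $a_{i,j}$ are the $b_{i,j'}$ with $j'\le j$ and all the $b_{i-1,j'}$, the first index being read modulo $m$.

Along $Q$, the first index can therefore change only by advancing one step, and it does so at most $k<m$ times. Hence it is constant. The second index then never decreases, so it is constant too. Thus $g(Q)=0$, a contradiction, and (ii) follows from Lemma 4.1.

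The table also shows that $g(Q)\le|Q|/2$ for every cycle. Hence $L-2k=\sum_Qx_Qg(Q)\le\lambda_{2k}(x)/2$, which is (iii). □

For $L=2k+1$, every permutation $f$ has a cycle of length at least $k+1=\sqrt{(t-1)/2}$, and every positive exchange takes at least that many edges from each tree. For $L\ge4k$ and $\ell=2k$, we get $\lambda_\ell(x)\ge L\ge n/(3\ell)$. Thus Theorem 5.3 is tight within a factor $O(\rho)$ for $\ell$ up to order $\sqrt t$.

The next example shows that $\rho$ in Theorem 5.3 cannot be replaced by $o(\log n/(\log\log n)^2)$. It uses the strong powers of a directed cycle, which M. Gadouleau and S. Riis [8] employed in network coding.

**Theorem 6.2:** *For every integer $k\ge2$ and every field, there is a base pair representable over that field, with $\log n=\Theta(k\log^2k)$, in which every fractional cycle partition has $\lambda_{2k-2}(x)\ge(1-2/k)n$.*

Proof: Let $\Sigma$ be the cyclic shift matrix of order $k$, and put $s=\lceil2k\ln k\rceil$. The Kronecker power $K=(I-\Sigma)^{\otimes s}$ has order $p=k^s$ and rank $r=(k-1)^s\le p/k^2$. Write $K=XY$, where $X$ has $r$ columns. Direct multiplication verifies that

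$$(6.3)\quad M=\begin{pmatrix}I&X\\Y&YX-I\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}I-K&X\\Y&-I\end{pmatrix}.$$

Let $A$ consist of the unit vectors and $B$ of the columns of $M$. The arcs leaving $A$ and $B$ are given by the nonzero entries of $M$ and $M^{-1}$, respectively.

Identify the first $p$ indices with $(\mathbf Z/k\mathbf Z)^s$. Among these indices, an arc leaving $A$ keeps the index, and an arc leaving $B$ adds a nonzero $0$-$1$ vector to it. A cycle with fewer than $2k$ vertices must therefore contain one of the $2r$ remaining elements. Such cycles contribute at most $4kr\le2n/k$ to $\sum_Q|Q|x_Q=n$. □

## 7. The Reduction of the Weight Range

An $(\ell,R)$-*obstruction* is an $\ell$-stable base pair with $g(E)>0$ whose weights are integers in an interval of length $R$. Necessarily $R\ge1$ and $n>\ell$. We shall turn an obstruction with large $\ell$ into one with a smaller range and nearly the same stability.

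Throughout this section fix an $(\ell,R)$-obstruction and a number $\gamma\ge6$, and put

$$(7.1)\quad \eta=\frac{\ell}{\gamma n},\qquad q=\left\lfloor\sqrt{2\ell\ln(nR)}\right\rfloor+1,\qquad d=8(q+1)\left(\left\lceil\eta^{-1}\log_2n\right\rceil+1\right).$$

We first reduce the diameter of the auxiliary graph by growing balls, as in [15], and cutting along an exchange. A cut creates new arcs, which we compensate by penalties $\pi$ on vertices. The penalties are paid for by discarding other exchanges of nonpositive gain.

**Lemma 7.1:** *There are a set $T\subseteq E$, a base pair on $T$ with bases $A\cap T$ and $B\cap T$, and a function $\pi:T\to\mathbf Z_{\ge0}$ such that*

*(a) the pair is $(\ell-\eta(n-|T|))$-stable for the gain $h=g-\pi$;*

*(b) $g(T)-2\pi(T)>0$;*

*(c) in its auxiliary graph every vertex can be reached from every other by a path of at most $2d$ arcs.*

Proof: The given pair with $\pi=0$ satisfies (a) and (b). Among all choices satisfying (a) and (b), take one with $|T|$ minimum, and suppose that (c) fails. We work in this pair with the gain $h$. Put $\Gamma=g-2\pi$ and $\ell'=\ell-\eta(n-|T|)$. Note that $\Gamma\le h$ and $\ell'\ge\ell/2$.

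*Step 1: A small band.* There are vertices $u$ and $v$ such that the out-ball of radius $d$ about $u$ and the in-ball of radius $d$ about $v$ are disjoint. Passing to the dual matroid if necessary, we may assume that the out-ball has at most $|T|/2$ vertices. The argument below is symmetric in $A$ and $B$, so assume $u\in A$. Let $V_r$ be the set of vertices at distance $r$ from $u$. Then $V_r\subseteq A$ for even $r$, and $V_r\subseteq B$ for odd $r$.

Put $m=8(q+1)$, $j=\lceil\eta^{-1}\log_2n\rceil$ and $\beta_i=|V_0\cup\dots\cup V_{im-1}|$. We have $\beta_1\ge1$, $\beta_{j+1}\le|T|/2$ and $(1+\eta)^j\ge2^{\eta j}\ge n$. Hence $\beta_{i+1}\le(1+\eta)\beta_i$ for some $1\le i\le j$. The band $Z=V_{im}\cup\dots\cup V_{(i+1)m-1}$ satisfies

$$(7.2)\quad |Z|\le\eta\beta_i\le\ell' ,$$

so it contains no positive cycle.

*Step 2: Exchanges across the band.* For $-q\le k\le q$ put $r_k=im+4(q+1+k)$. By Lemma 2.2 there is an exchange $W_k$ with $A\cap W_k=V_{r_k}$. Each vertex of $B\cap W_k$ has an arc from $V_{r_k}$ and an arc to $V_{r_k}$. Therefore

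$$(7.3)\quad W_k\subseteq V_{r_k-1}\cup V_{r_k}\cup V_{r_k+1}\subseteq Z,\qquad h(W_k)\le0 .$$

Let $S_k$ consist of the vertices of $T-W_k$ at distance less than $r_k$ from $u$, and let $U_k=T-W_k-S_k$. No arc goes from $S_k$ to $U_k$, and both sets are balanced by Lemma 4.4.

Let $k<q$. By (7.3) and Lemma 4.3, $W_k\cup W_{k+1}$ is an exchange. So is its complement $S_k\cup D_k\cup U_{k+1}$, where $D_k=U_k\cap S_{k+1}\subseteq Z$. Every cycle in this complement lies in one of its three parts. Hence $D_k$ can be partitioned into cycles, and $h(D_k)\le0$. Since $S_{k+1}=S_k\cup W_k\cup D_k$ and $U_k=D_k\cup W_{k+1}\cup U_{k+1}$, we obtain

$$(7.4)\quad \Gamma(S_k)\ge\Gamma(S_{k+1})-h(W_k),\qquad \Gamma(U_{k+1})\ge\Gamma(U_k)-h(W_{k+1}).$$

*Step 3: A cut that can be paid for.* By (b) and (7.3), $\Gamma(S_0)>0$ or $\Gamma(U_0)>0$. For $0\le p\le q$ define

$$(7.5)\quad (T_p,W'_p,F_p)=\begin{cases}(S_{-p},\,W_{-p},\,V_{r_{-p}-2})&\text{if }\Gamma(S_0)>0,\\(U_p,\,W_p,\,V_{r_p+1}\cap U_p)&\text{otherwise,}\end{cases}$$

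and put $\delta_p=-h(W'_p)\ge0$. The sets $F_p\subseteq T_p$ are disjoint subsets of $Z$. Integrality gives $\Gamma(T_0)\ge1$, and (7.4) gives $\Gamma(T_p)\ge\Gamma(T_{p-1})+\delta_p$. We claim that for some $p\ge1$

$$(7.6)\quad \Gamma(T_p)>2|F_p|\delta_p .$$

Otherwise, for each $p\ge1$ the set $F_p$ is nonempty and

$$\Gamma(T_{p-1})\le\Bigl(1-\frac1{2|F_p|}\Bigr)\Gamma(T_p).$$

By the Cauchy–Schwarz inequality, $\sum_{p=1}^q1/|F_p|\ge q^2/|Z|\ge q^2/\ell$. Hence $\Gamma(T_q)\ge\exp(q^2/(2\ell))>nR$. But $T_q$ is balanced, so $\Gamma(T_q)\le g(T_q)\le nR$. This proves the claim.

*Step 4: A smaller pair.* Fix $p$ as in (7.6), and take the base pair on $T_p$ given by Lemma 4.4 for $W'_p$. Increase $\pi$ by $\delta_p$ on $F_p$. By (7.6), condition (b) holds for the new pair.

By (7.3), every arc of kind (ii) starts in $F_p$ in the first case of (7.5), and ends in $F_p$ in the second. A cycle $Q$ of the new pair thus has at most $|Q\cap F_p|$ such arcs. Each can be replaced by a path whose inner vertices lie in $W'_p$ and have gain at least $-\delta_p$. If $Q$ is positive for the new gain, the resulting closed walk has positive gain for $h$. Splitting it gives a positive cycle within $Q\cup W'_p$. Hence the new pair is $(\ell'-|Z|)$-stable.

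Finally, $|T|-|T_p|\ge\beta_i\ge1$. In the first case of (7.5) this holds because $|T_p|$ and $\beta_i$ are at most $|T|/2$. In the second it holds because $T_p$ misses $V_0\cup\dots\cup V_{im-1}$. By (7.2), $\ell'-|Z|\ge\ell-\eta(n-|T_p|)$. So the new pair satisfies (a) as well, contrary to the minimality of $|T|$. □

The pair of Lemma 7.1 is $\ell_1$-stable for $h$, where $\ell_1=(1-1/\gamma)\ell\ge\ell/2$. For the rest of this section assume that

$$(7.7)\quad (\rho+\gamma^2)\,d\,n\le\ell^2/1000 .$$

Since $n>\ell$, this implies $1\le d\le\ell/1000$. The next proof closes a long path by a short return path, an idea used for shortest paths by A. Bernstein, D. Nanongkai and C. Wulff-Nilsen [3].

**Lemma 7.2:** *Under (7.7), the pair of Lemma 7.1 has $\pi(T)\le R/12$, and it is $\varepsilon$-optimal for $h$ with $\varepsilon=5dR/\ell$.*

Proof: Add a constant to $w$ so that $|w|\le R/2$. Let $Q$ be a positive cycle, so that $|Q|>\ell_1$, and put $s=\lceil\ell/4\rceil$. Any $s$ consecutive vertices of $Q$ can be completed to a closed walk by a path with fewer than $2d$ inner vertices. These inner vertices have gain at least $-dR-\pi(T)$.

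Since $s+2d\le\ell_1$, splitting shows that the walk has nonpositive gain. Hence the $s$ vertices have gain at most $dR+\pi(T)$. Averaging around $Q$, we see that the pair is $\varepsilon'$-optimal with $\varepsilon'=4(dR+\pi(T))/\ell$. From (b), (5.5) and (7.7),

$$(7.8)\quad \pi(T)<h(T)\le\frac{64\rho n}{\ell^2}\,(dR+\pi(T))\le0.064\,(R+\pi(T)).$$

Thus $\pi(T)\le R/12$, and so $\varepsilon'\le\varepsilon$. □

We now cut the pair at a weight threshold.

**Lemma 7.3:** *Under (7.7), there is a $((1-3/\gamma)\ell,\,3R/4)$-obstruction with at most $n$ elements.*

Proof: Subtracting an integer, assume that $0\le w\le R$. Consider the pair of Lemma 7.1, with its matroid $\mathcal M_T$ and the integer weights $w'$ whose gain is $h$. By Lemma 7.2 these weights lie in $[-R/12,13R/12]$. We use the notation of Section 5 for this pair and these weights.

Since $h(T)>0$, (5.2) and (5.5) give

$$\int|\sigma(\theta)|\,d\theta\le16\rho\varepsilon n/\ell_1\le160\rho dnR/\ell^2 .$$

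By (5.2), the set of $\theta$ with $|N(\theta,\gamma\varepsilon)|>\ell_1/\gamma$ has measure at most $2\gamma^2\varepsilon n/\ell_1\le20\gamma^2dnR/\ell^2$. By (7.7), these two bounds sum to less than $R/3$. Hence there is a nonintegral $\theta\in(R/3,2R/3)$ with

$$(7.9)\quad \sigma(\theta)=0,\qquad |N(\theta,\gamma\varepsilon)|\le\ell_1/\gamma .$$

Let the subscripts $<$ and $>$ denote the elements of $T$ with $w'<\theta$ and $w'>\theta$. By Lemma 5.1 and (7.9), $P_\theta$ contains no cycle. By Lemma 4.2 and $\sigma(\theta)=0$, its complement $J=A_>\cup B_<$ is a base. Therefore

$$(7.10)\quad (\mathcal M_T/A_>\setminus B_>,\ A_<,\ B_<)\quad\text{and}\quad(\mathcal M_T/B_<\setminus A_<,\ A_>,\ B_>)$$

are base pairs. Each has its weights in an interval of length $3R/4$. Their total gains sum to $h(T)$, so one of them is positive. It remains to show that both pairs are $\ell_2$-stable, where $\ell_2=(1-2/\gamma)\ell_1\ge(1-3/\gamma)\ell$.

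Let $(u,v)$ be an arc of either pair. If $v\notin P_\theta$, it is an arc of the pair on $T$. If $v\in P_\theta$, then $u\in C(J|v)$. In this case Lemma 4.2 gives a path from $u$ to $v$, in the pair on $T$, with all inner vertices in $P_\theta$.

Suppose that one of the pairs (7.10) has a positive cycle with at most $\ell_2$ vertices. Inserting these paths gives a closed walk in the pair on $T$. Compute gains from the weights $w'-\theta$, so that each inserted visit to a vertex $v$ has gain $|w'(v)-\theta|$. Split the walk. In one of the resulting cycles, say $Q$, the visits that were not inserted have positive total gain.

Let $e$ be the number of inserted visits of $Q$ outside $N(\theta,\gamma\varepsilon)$. By Lemma 7.2 and (7.9),

$$(7.11)\quad \gamma\varepsilon e<h(Q)\le\varepsilon|Q|,\qquad |Q|\le\ell_2+\ell_1/\gamma+e .$$

Hence $(1-1/\gamma)|Q|\le\ell_2+\ell_1/\gamma=(1-1/\gamma)\ell_1$. Thus $Q$ is a positive cycle with at most $\ell_1$ vertices, a contradiction. □

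## 8. The Size of a Smallest Positive Exchange

Repeating the reduction of Section 7, we obtain the main result.

**Theorem 8.1:** *Let $A$ and $B$ be bases of a matroid with $|A-B|=t$. Let $w$ be an integer weight function with $|w|\le C$ and $w(A)<w(B)$. Then there are $X\subseteq A-B$ and $Y\subseteq B-A$ such that $(A-X)\cup Y$ and $(B-Y)\cup X$ are bases, $w(X)<w(Y)$, and*

$$(8.1)\quad |X|=|Y|=O\bigl(t^{4/5}\log^{9/5}(2tC)\bigr).$$

Proof: Pass to a base pair as in Section 3. Put

$$\Lambda=\log_2(2nC),\qquad K=\lfloor\log_{4/3}(2C)\rfloor+1,\qquad \gamma=6K,\qquad \ell=\alpha n^{4/5}\Lambda^{9/5},$$

where $\alpha$ is a large absolute constant. Suppose that there is no positive exchange with at most $\ell$ elements. By Lemma 4.1, the pair is an $(\ell,2C)$-obstruction.

Consider any $(\ell',R')$-obstruction with at most $n$ elements, $\ell/2\le\ell'\le\ell$ and $R'\le2C$. Its parameters in (7.1) satisfy $q=O(\sqrt{\ell\Lambda})$ and $d=O(\Lambda^{5/2}n\ell^{-1/2})$. Also $\rho+\gamma^2=O(\Lambda^2)$. The left-hand side of (7.7) is therefore

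$$(8.2)\quad O(\Lambda^{9/2}n^2\ell^{-1/2})=O(\alpha^{-5/2})\,\ell^2 .$$

So (7.7) holds for every such obstruction when $\alpha$ is large enough.

Since $(1-3/\gamma)^K\ge1/2$, Lemma 7.3 can be applied $K$ times. We arrive at an obstruction whose integer weights lie in an interval of length $(3/4)^K\cdot2C<1$. Its weights are all equal, so its total gain is zero, a contradiction. □

A smallest positive exchange can be found in polynomial time with an independence oracle. Indeed, dynamic programming finds a closed walk of positive gain with the fewest arcs. This walk is a cycle, and it is an exchange by Lemma 4.1.

For polynomially bounded integer weights, Theorems 6.1 and 8.1 place the exponent of the weight transfer problem between $1/2$ and $4/5$. We have not closed this gap. Nor have we proved a sublinear bound for arbitrary real weights, or for the longest cycle of the permutation $f$.
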